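# Demonic Termination via Weakest Hyper Pre: Matrix Labels of Dimension $d$ Reach Exactly $\omega\cdot d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much demonic termination the weakest hyper pre calculus can express when each nondeterministically drawn natural number is weighted by a $d\times d$ matrix that depends only on that number. Over nonnegative real matrices, one hyperquantity accepts exactly the programs and initial states that must terminate and whose tree of choices has ordinal rank below $\omega\cdot d$. This is optimal. For every $d$ we construct a program that must terminate, with rank $\omega\cdot d$, from one initial state and can diverge from another. The two states have the same strongest post under every such weighting, over every commutative semiring of matrix entries. If the entries come from a commutative idempotent semiring, the optimal bound falls from $\omega\cdot d$ to $2d$.

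## 1 Introduction

Dijkstra's *demonic weakest precondition* [7] collects the initial states from which every execution terminates in a given postcondition. A semantics that records only terminating executions seems unable to express it, because a diverging branch contributes no final state.

The *weakest hyper pre* calculus ($\mathsf{whp}$) of Zhang, Zilberstein, Kaminski and Silva [16] rests on such a semantics. It adds up the weights of terminating executions in a semiring and applies an arbitrary function, a *hyperquantity*, to the result. Zhang et al. recover many logics for correctness and incorrectness in this way. They single out demonic weakest preconditions, and their angelic liberal duals, as beyond the calculus [16, §5.5].

That limitation concerns choices that carry no weight. The calculus has a weighting statement, however, and we can use it to *label* each number drawn by $x:=\mathtt{nondet}()$. With formal languages as weights, labels can record every execution in full, and the limitation disappears. Numbers and matrices are more interesting, since their algebraic laws give different sets of executions the same total weight.

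In this paper, we find the exact limit for these weights. It is an ordinal, and it grows linearly with the dimension.

- With real $d\times d$ matrices, $\mathsf{whp}$ recognizes demonic total correctness at all ranks below $\omega\cdot d$ (Section 4). The case $d=1$ already covers all programs with only binary choices.
- No labelling by $d\times d$ matrices over a commutative semiring separates rank $\omega\cdot d$ from divergence (Section 5). This is our main result. A single program defeats all these semirings, labellings and hyperquantities at once.
- For idempotent entries, the corresponding limit is $2d$ (Section 6).

The impossibility results assume nothing about the hyperquantity, such as continuity, monotonicity or definability. Proofs are in the appendices.

## 2 Overview: Reading Termination off the Terminating Runs

### 2.1 Missing Mass

Give both branches of $\{\mathtt{skip}\}\,\square\,\{\mathtt{diverge}\}$ weight $\frac12$. The terminating runs then have total weight $\frac12$, and the deficit reveals the divergence.

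Total weight $1$ only proves almost-sure termination. To prove more, give each branch weight $s/2$ for an indeterminate $s$. All runs terminate within a bounded number of choices iff the total weight is a polynomial in $s$ with value $1$ at $s=1$. A hyperquantity can test this.

### 2.2 Unbounded Choice

With $x:=\mathtt{nondet}()$, a terminating program need not have a bound on its number of choices. Scalar weights then fail.

**Example 2.1 (Descending and Ascending Draws).** Let $C_\downarrow$ draw numbers for as long as they strictly decrease, and let $C_\uparrow$ draw numbers for as long as they strictly increase. Both finally reset all variables. The first program must terminate, and the second need not.

Write a draw of $i$ as a variable $x_i$. If these variables commute, the histories after which another number is drawn sum to $I=\prod_i(1+x_i)$ in *both* programs. So in both, the terminating histories sum to $I\cdot\sum_i x_i-(I-1)$. △

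### 2.3 Matrix Weights

Matrices can tell these two programs apart. A triangular $d\times d$ matrix cuts a history into $d$ consecutive pieces and keeps separate statistics for each. We show that each piece is worth one copy of $\omega$.

The harder task is to show that arbitrary matrices can do no more. Example 2.1 works because commutativity moves a large draw to the front, where it bounds the length of the run. We prove a matrix identity that achieves a weaker rearrangement, with $d$ successive bounds. We then realize its signed coefficients by the executions of a program.

## 3 Syntax and Semantics

### 3.1 Weights

As in [16], semirings are complete, naturally ordered and Scott continuous, and have a top element. Ours are total, and infinite sums are suprema of finite sums. If $K$ is such a semiring, so is the semiring $M_d(K)$ of $d\times d$ matrices. Throughout, $d\ge1$.

### 3.2 Programs and Ranks

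States $\sigma\in\Sigma$ assign natural numbers to a fixed, sufficiently large finite set of variables. Programs are given by

$$C ::= x:=e \mid x:=\mathtt{nondet}() \mid C;C \mid \mathtt{if}\,(\varphi)\,\{C\}\,\mathtt{else}\,\{C\} \mid \mathtt{while}\,(\varphi)\,\{C\},$$

where expressions and guards are total computable functions.

**Definition 3.1 (Choice Trees).** Run $C$ from $\sigma$, answering successive calls of $\mathtt{nondet}()$ with the entries of $v\in\mathbb N^*$. The tree $T(C,\sigma)$ consists of those $v$ that are consumed entirely. After consuming $v$, the run asks for another number, terminates, or continues forever without asking. In the last two cases we call $v$ *final* and *dead*, respectively.

A node has rank $\infty$ if an infinite path starts there. Otherwise its rank is the least ordinal above the ranks of its children. We define $\operatorname{rank}(C,\sigma)$ as the rank of the root if there are no dead nodes, and as $\infty$ if there are. △

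Thus $C$ must terminate from $\sigma$ iff $\operatorname{rank}(C,\sigma)<\infty$. We have $\sigma\in\mathsf{dwp}[\![C]\!](Q)$ iff, in addition, all final states lie in $Q$.

Ranks count only choices. For example, a program that draws $n$ and then makes $n$ further draws has rank $\omega$. Repeating it $d$ times gives rank $\omega\cdot d$.

### 3.3 Labellings and Termination Tests

A *labelling* in a semiring $\mathcal A$ is a map $\lambda:\mathbb N\to\mathcal A$, extended by $\lambda(v)=\lambda(v_1)\odot\cdots\odot\lambda(v_n)$. The weighted program $C^\lambda$ is obtained by inserting $\odot\,\lambda(x)$ after each $x:=\mathtt{nondet}()$.

A hyperquantity is any function $F:(\Sigma\to\mathcal A)\to[0,\infty]$. Let $\mathbf 1_\sigma$ be the unit weight at $\sigma$. The semantics of [16] sums the weights of terminating paths, so its characterizations of $\mathsf{sp}$ and $\mathsf{whp}$ [16, §4] give

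$$\mathsf{sp}[\![C^\lambda]\!](\mathbf 1_\sigma)(\tau)=\bigoplus_{v\text{ final, ending in }\tau}\lambda(v),
\qquad
\mathsf{whp}[\![C^\lambda]\!](F)(\mathbf 1_\sigma)=F\big(\mathsf{sp}[\![C^\lambda]\!](\mathbf 1_\sigma)\big).\tag{1}$$

**Definition 3.2 (Termination Tests).** A pair $(\lambda,F)$ *accepts* $(C,\sigma)$ if $\mathsf{whp}[\![C^\lambda]\!](F)(\mathbf 1_\sigma)>0$. It is a *termination test* if it accepts no pair of rank $\infty$. A test *reaches* an ordinal $\alpha$ if it accepts every pair of rank less than $\alpha$. △

Some restriction on the inserted weights is necessary. If they could depend on the program and its whole state, we could simply begin by weighting with the indicator of $\mathsf{dwp}[\![C]\!](Q)$.

## 4 Expressing Demonic Weakest Pre

Let $K_d$ be the commutative semiring of formal power series in $s_1,t_1,\dots,s_d,t_d$ with coefficients in $[0,\infty]$. Define $\lambda_d(i)\in M_d(K_d)$ by placing

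$$2^{-i-1}s_jt_j^{\,i}$$

at position $(j,j)$ and, for $j<d$, at position $(j,j+1)$. All other entries are zero.

The *mass* of $X\in M_d(K_d)$ is the sum of the coefficients of $X_{11}$. We call $X$ *deep* if

$$\forall n_1\exists k_1\cdots\forall n_{d-1}\exists k_{d-1}\ \forall n_d\ \exists n\ge n_d\ \exists k:\quad
s_d^{\,n}t_d^{\,k}\prod_{j<d}s_j^{n_j}t_j^{k_j}\ \text{ occurs in }X_{1d},$$

where the $n_j$ range over positive integers. For $Q\subseteq\Sigma$, put $F_Q(\mu)=\infty$ if $\bigoplus_{\tau\in Q}\mu(\tau)$ has mass $1$ and is not deep. Otherwise put $F_Q(\mu)=0$.

**Theorem 4.1 (Characterization of Acceptance).** *For all $C$, $\sigma$ and $Q$,*

$$(\lambda_d,F_Q)\text{ accepts }(C,\sigma)\quad\text{iff}\quad \sigma\in\mathsf{dwp}[\![C]\!](Q)\ \text{ and }\ \operatorname{rank}(C,\sigma)<\omega\cdot d.$$

The indeterminates can be replaced by generic real numbers, at the price of a less explicit hyperquantity.

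**Corollary 4.2 (Real Weights).** *There is a labelling in $M_d([0,\infty])$, with finite entries, such that for every $Q$ some hyperquantity accepts exactly the pairs described in Theorem 4.1.*

**Corollary 4.3 (Binary Choice).** *Consider programs in which each $x:=\mathtt{nondet}()$ is immediately followed by $x:=x\bmod 2$. With one fixed labelling in $[0,\infty]$, $\mathsf{whp}$ expresses their demonic weakest preconditions and angelic weakest liberal preconditions exactly.*

## 5 Limits of Matrix Weights

**Theorem 5.1 (Indistinguishability at Rank $\omega\cdot d$).** *For every $d$ there are a program $C_d$, with one occurrence of $\mathtt{nondet}()$, and states $\sigma_0,\sigma_1$ such that:*

1. *$\operatorname{rank}(C_d,\sigma_0)=\omega\cdot d$;*
2. *$C_d$ has an infinite run from $\sigma_1$;*
3. *for every commutative semiring $K$ and every $\lambda:\mathbb N\to M_d(K)$,*
$$\mathsf{sp}[\![C_d^\lambda]\!](\mathbf 1_{\sigma_0})=\mathsf{sp}[\![C_d^\lambda]\!](\mathbf 1_{\sigma_1}).$$

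By (1), no termination test over such an $M_d(K)$ reaches $\omega\cdot d+1$. Tailoring the labelling and the hyperquantity to $C_d$ does not help. We build the program in three steps.

### 5.1 A Sliding Identity

For polynomials in noncommuting variables, write $f\equiv g$ if they agree under all substitutions of complex $d\times d$ matrices. The following lemma replaces commutativity. It says that we can bring one of several designated letters to the front, or else move a separator to the left.

**Lemma 5.2 (Sliding).** *There is an integer $N\ge1$, depending on $d$, with the following property. Let $u_1,\dots,u_d$ be words of length $N$ made of $dN$ distinct variables, and let $y_1,\dots,y_d$ be further variables. Then*

$$y_1u_1\,y_2u_2\cdots y_du_d$$

*is $\equiv$ to a rational linear combination of words $u'_0\,y_1u'_1\cdots y_du'_d$. In each of them, $u'_0u_1'\cdots u'_d$ is a permutation of $u_1\cdots u_d$, and one of the following holds:*

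- **(A)** *$u'_0$ is nonempty;*
- **(B)** *$u'_0$ is empty, and $|u'_1\cdots u'_j|\le jN$ for all $j<d$, with strict inequality for some $j<d$.*

Fix such an identity and multiply it by a positive integer $D$ to clear denominators. Let $M\ge D$ be an integer bounding the sum of the absolute values of the resulting coefficients. Put $c=(d+3)N$.

### 5.2 Funded Words

**Definition 5.3 (Funded Words).** For a nonempty word $w$ of positive integers, define *deadlines* by

$$\delta_0(w)=1,\qquad \delta_{j+1}(w)=c\cdot\max\{w_p : p\le\min(\delta_j(w),|w|)\}.$$

A word is *funded* if it is empty or $|w|\le\delta_d(w)$. △

Intuitively, the first letter sets a deadline. The deadline can be extended $d-1$ times, each time using the largest letter seen so far.

**Lemma 5.4 (Properties of Funded Words).**

1. *Prefixes of funded words are funded.*
2. *There is a map $\rho$ from nonempty funded words to ordinals below $\omega\cdot d$ such that $\rho(wi)<\rho(w)$ whenever both sides are defined.*
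3. *If there are positions $p_0=1,p_1,\dots,p_d=|w|$ with $p_{j+1}\le c\,w_{p_j}$ for all $j<d$, then $w$ is funded.*

Funded words therefore form a well-founded tree. Nevertheless, modulo $\equiv$, they span every prefix of the infinite word $1\,2\,3\cdots$. Write $x_w=x_{w_1}\cdots x_{w_{|w|}}$.

**Lemma 5.5 (Rewriting).** *There is a computable integer-valued function $\gamma$ on words, supported on the funded permutations of the words $1\,2\cdots n$ with $n\ge1$, such that for all $n\ge1$,*

$$D^n x_1x_2\cdots x_n\equiv\sum_{|w|=n}\gamma(w)\,x_w
\qquad\text{and}\qquad
\sum_{|w|=n}|\gamma(w)|\le M^n .$$

### 5.3 The Program

A program cannot execute a history a negative number of times. We therefore add a large common term to both sides of Lemma 5.5. Put $\beta(w)=(2M)^{|w|}$ for funded $w$, and $\beta(w)=0$ otherwise. Define

$$\kappa_0(w)=\beta(w)+\gamma(w),\qquad
\kappa_1(w)=\beta(w)+\begin{cases}D^n&\text{if }w=1\,2\cdots n,\ n\ge1,\\0&\text{otherwise.}\end{cases}$$

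To realize these multiplicities, we need many disjoint sets of histories of equal weight. Choose $r$ with $2^r\ge6M$, and put $\ell=1+2dr$. For $i\ge1$ and $0\le k<2^r$, a *block of type $(i,k)$* is a sequence

$$i\,\pi_1\cdots\pi_r\in\mathbb N^\ell$$

in which $\pi_1,\dots,\pi_r$ are permutations of $1,\dots,2d$ whose parities are the $r$ binary digits of $k$. By the Amitsur–Levitzki theorem, the total weight of the blocks of type $(i,k)$ does not depend on $k$.

The program $C_d$ is shown below, with sequences coded as numbers. In $\sigma_0$ and $\sigma_1$, the variable $b$ is $0$ and $1$, respectively, and all other variables are $0$.

```
w := empty word;  m := 0;
while (m < κ_b(w)) {
    v := empty word;
    while (|v| < ℓ) { x := nondet();  v := v·x };
    if (v is a block, of type (i,k)) { w := w·i;  m := 2^r·m + k }
    else { m := κ_b(w) }
};
set every variable to 0
```

The counter $m$ numbers the copies of $w$, and the guard keeps the first $\kappa_b(w)$ copies running.

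## 6 Other Semirings

The Boolean, tropical and max-min semirings of [16] are commutative and *idempotent*, meaning that $a\oplus a=a$. They cannot count executions, and matrices over them stop at a finite rank.

**Proposition 6.1 (Idempotent Entries).** *If $K$ is commutative and idempotent, no termination test over $M_d(K)$ reaches $2d+1$. For some such $K$, a test reaches $2d$.*

**Proposition 6.2 (Languages).** *Over the semiring of languages on two letters, some test accepts exactly the pairs that must terminate.*

| Weights | Largest ordinal reached by a test |
|---|---|
| $M_d(K)$, $K$ commutative and idempotent | at most $2d$, attained for some $K$ |
| $M_d(K)$, $K$ commutative | at most $\omega\cdot d$, attained for $K=[0,\infty]$ |
| Languages on two letters | no bound |

## 7 Related Work

*Logics with divergence.* Von Wright [15] modified Kleene algebra to support total correctness. Weighted programming [4, 1] accounts for infinite runs through a separate liberal transformer. Total Outcome Logic [10] adds an explicit divergence outcome and restricts nondeterministic choice to be bounded. These approaches give infinite runs a place in the semantics. We keep the semantics of [16] and ask what its terminating runs determine. To our knowledge, no threshold for this question was known.

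*Countable nondeterminism.* Apt and Plotkin [3] showed that random assignment calls for transfinite ranks and obstructs continuous, fully abstract semantics. Obstructions based on continuity or logical complexity do not constrain arbitrary hyperquantities, as Proposition 6.2 illustrates. Ordinals below $\omega^2$ also arise in the dichotomy of Niwiński, Parys and Skrzypczak [12], which concerns ranks of witnesses to monadic second-order formulas.

*Polynomial identities.* Worrell [14] applied the Amitsur–Levitzki theorem [2] to equivalence of automata. The staircase labelling in Proposition 6.1 adapts the classical proof that this theorem is sharp. Rewriting words modulo an identity goes back to Shirshov and Latyshev, and using the identity of algebraicity to redistribute powers is the idea of Belov's pumping procedure; see [8, 9]. The reduction to $d^2$ variables in Appendix B.2 is also standard. What Lemmas 5.2 and 5.5 add is the control of positions that yields exactly $d$ deadlines. The relation between leaves and internal nodes in Example 2.1 is familiar from the theory of prefix codes [5].

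## 8 Conclusion

Labelling choices lets weakest hyper pre express demonic total correctness. With $d\times d$ matrices over a commutative semiring, the best possible range consists of the ranks below $\omega\cdot d$. At rank $\omega\cdot d$, the strongest post itself can lose the distinction between termination and divergence, so no assertion about it can recover that distinction. These results concern semantic expressiveness, and our hyperquantities are not decision procedures.

## References

1. E. Ahrens, S. Rode, P. Schröer, J.-P. Katoen. Towards a deductive verification infrastructure for weighted programming. arXiv:2608.18971, 2026.
2. S. A. Amitsur, J. Levitzki. Minimal identities for algebras. *Proc. AMS* 1, 1950.
3. K. R. Apt, G. D. Plotkin. Countable nondeterminism and random assignment. *J. ACM* 33(4), 1986.
4. K. Batz, A. Gallus, B. L. Kaminski, J.-P. Katoen, T. Winkler. Weighted programming. OOPSLA 2022. arXiv:2202.07577.
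5. J. Berstel, D. Perrin, C. Reutenauer. *Codes and Automata*. Cambridge University Press, 2010.
6. A. Braun. The nilpotency of the radical in a finitely generated P.I. ring. *J. Algebra* 89(2), 1984.
7. E. W. Dijkstra. *A Discipline of Programming*. Prentice Hall, 1976.
8. A. Kanel-Belov, L. Rowen. *Computational Aspects of Polynomial Identities*. A K Peters, 2005.
9. A. Kanel-Belov, L. Rowen. The Braun–Kemer–Razmyslov theorem for affine PI-algebras. *Chebyshevskii Sb.* 21(3), 2020. arXiv:1405.0730.
10. J. Li, N. Zilberstein, A. Silva. Total Outcome Logic: Unified reasoning for a taxonomy of program logics. arXiv:2411.00197.
11. J. C. McConnell, J. C. Robson. *Noncommutative Noetherian Rings*. AMS, 2001.
12. D. Niwiński, P. Parys, M. Skrzypczak. A dichotomy theorem for ordinal ranks in MSO. arXiv:2501.05385, 2025.
13. C. Procesi. *Lie Groups: An Approach through Invariants and Representations*. Springer, 2007.
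14. J. Worrell. Revisiting the equivalence problem for finite multitape automata. ICALP 2013. arXiv:1303.6704.
15. J. von Wright. From Kleene algebra to refinement algebra. MPC 2002.
16. L. Zhang, N. Zilberstein, B. L. Kaminski, A. Silva. Quantitative weakest hyper pre: Unifying correctness and incorrectness hyperproperties via predicate transformers. arXiv:2404.05097, 2024.

## A Proofs of Section 4

### A.1 Proof of Theorem 4.1

Let $T=T(C,\sigma)$, and let $L$ be the set of final nodes ending in $Q$. By (1), $F_Q$ examines the matrix $X=\sum_{v\in L}\lambda_d(v)$.

Write $\|v\|$ for the sum of the entries of $v$, and put $p(v)=\prod_i2^{-v_i-1}$. Expanding the matrix product gives

$$\lambda_d(v)_{11}=p(v)\,s_1^{|v|}t_1^{\|v\|},\qquad
\lambda_d(v)_{1d}=p(v)\sum\prod_{j=1}^d s_j^{|v^j|}t_j^{\|v^j\|}.\tag{2}$$

The sum ranges over factorizations $v=v^1\cdots v^d$ in which $v^1,\dots,v^{d-1}$ are nonempty.

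*Mass.* The mass of $X$ is $\sum_{v\in L}p(v)$. This is the probability of terminating in $Q$ when the draws are independent and $i$ has probability $2^{-i-1}$. It equals $1$ if $\sigma\in\mathsf{dwp}[\![C]\!](Q)$.

Conversely, suppose that the mass is $1$. Every node is reached with positive probability, so every node is a prefix of a member of $L$. In particular, no node is dead and all final states lie in $Q$. It remains to show, assuming mass $1$, that $X$ is deep iff the root of $T$ has rank at least $\omega\cdot d$.

*Depth.* For a finite set $U\subseteq T$, define

$$U[n,k]=\{uv\in T: u\in U,\ |v|=n,\ \|v\|=k\}.$$

This set is again finite. Let $P_e(U)$ say that $U$ contains a node of rank at least $\omega\cdot e$, allowing rank $\infty$. A node has rank at least $\alpha+n$ iff it has a descendant at distance $n$ of rank at least $\alpha$. Hence

$$P_{e+1}(U)\quad\text{iff}\quad\forall n\ge1\ \exists k:\ P_e(U[n,k]).$$

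The direction from right to left uses the finiteness of $U$: one of its nodes must serve for infinitely many $n$.

Apply this equivalence $d$ times, starting with $U=\{\varepsilon\}$. The root has rank at least $\omega\cdot d$ iff

$$\forall n_1\exists k_1\cdots\forall n_d\exists k_d:\quad
T\text{ contains some }v^1\cdots v^d\text{ with }|v^j|=n_j,\ \|v^j\|=k_j\text{ for all }j.$$

Since $T$ is the set of prefixes of members of $L$, equation (2) shows that this holds iff $X$ is deep. ∎

### A.2 Proof of Corollary 4.2

There are countably many matrices of the form $\mathsf{sp}[\![C^{\lambda_d}]\!](\mathbf 1_\sigma)(\tau)$. Their entries converge at every $\theta\in(0,1)^{2d}$. Indeed, each entry of $\lambda_d(v)$ evaluates to at most $p(v)(|v|+1)^d(\max_i\theta_i)^{|v|}$, and the values $p(v)$ of the final nodes sum to at most $1$.

Distinct convergent power series define analytic functions that agree only on a null set. So there is a point $\theta$ at which evaluation is injective on this countable family of matrices.

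Label $i$ by the value of $\lambda_d(i)$ at $\theta$. Evaluation preserves products and infinite sums. The required hyperquantity replaces each $\mu(\tau)$ by its unique preimage in the family, or by $0$ if it has none, and then applies $F_Q$. ∎

### A.3 Proof of Corollary 4.3

The behavior of such a program depends only on the parities of its draws. If it must terminate, König's lemma bounds the number of draws, so its rank is finite. Now apply Corollary 4.2 with $d=1$.

The angelic weakest liberal precondition of $Q$ is the complement of $\mathsf{dwp}[\![C]\!](\Sigma\setminus Q)$. To express it, exchange the values $0$ and $\infty$ in the hyperquantity for $\Sigma\setminus Q$. ∎

## B Proofs of Section 5

### B.1 Algebraic Preliminaries

Besides basic representation theory, we use three published results.

- **Amitsur–Levitzki [2].** For any $2n$ matrices of size $n\times n$ over a commutative ring, the sum of their products in all even orders equals the sum of their products in all odd orders.
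- **Finitely generated PI algebras.** Suppose that a finitely generated $\mathbb C$-algebra satisfies a nonzero polynomial identity. Then its simple modules are finite-dimensional [11, §13.10]. Moreover, its Jacobson radical, the intersection of the annihilators of its simple modules, is nilpotent (Razmyslov–Kemer–Braun [6, 9]).
- **Cauchy's formula [13].** We use the consequence that every irreducible $GL(V)$-constituent of $\mathrm{Sym}^n(V\otimes\mathbb C^k)$ has a highest weight with at most $k$ nonzero parts.

A *generic matrix* has independent commuting indeterminates as entries. We have $f\equiv g$ iff $f$ and $g$ agree on generic matrices. The relation $\equiv$ is preserved by sums, products and substitution. It is also preserved by taking the *component* in which each variable occurs a prescribed number of times.

Each component of a formal series is a polynomial. We extend $\equiv$ to series componentwise. It then still respects products, and it respects infinite sums that are finite in each component.

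**Lemma B.1 (Transfer).** *Let $L,L'\subseteq\mathbb N^*$ satisfy $\sum_{v\in L}x_v\equiv\sum_{v\in L'}x_v$. Then $\bigoplus_{v\in L}\lambda(v)=\bigoplus_{v\in L'}\lambda(v)$ for every commutative $K$ and every $\lambda:\mathbb N\to M_d(K)$.*

*Proof.* Fix a component and evaluate both sides on generic matrices. Corresponding entries are equal polynomials with coefficients in $\mathbb N$, so they remain equal when evaluated in $K$. Now sum over all components, using the completeness of $K$. ∎

### B.2 Proof of Lemma 5.2

Let $V$ be the complex span of finitely many variables, and let $R=\bigoplus_kV^{\otimes k}$ be the free algebra on them. Put $B=R^{\otimes d}$. This algebra is graded by length vectors $\mathbf n\in\mathbb N^d$, with pieces $B_{\mathbf n}=V^{\otimes n_1}\otimes\cdots\otimes V^{\otimes n_d}$. Define a linear map on $B$ by

$$\langle u_1\otimes\cdots\otimes u_d\rangle=y_1u_1\cdots y_du_d .$$

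Consider words $u'_0y_1u'_1\cdots y_du'_d$ in which the $u'_j$ are words in the variables of $V$, of total length $n_1+\dots+n_d$. Call such a word *below* $\mathbf n$ if either

- $u'_0$ is nonempty, or
- $u'_0$ is empty and $|u'_1\cdots u'_j|\le n_1+\dots+n_j$ for all $j<d$, with at least one strict inequality.

Let $J_{\mathbf n}$ consist of the $f\in B_{\mathbf n}$ for which $\langle f\rangle$ is $\equiv$ to a linear combination of words below $\mathbf n$. Put $J=\bigoplus_{\mathbf n}J_{\mathbf n}$. This subspace is stable under $GL(V)$.

*Step 1: $J$ is a two-sided ideal.* Multiplying tensor factor $j$ on the left by a variable $x$ corresponds to substituting $y_jx$ for $y_j$. Multiplying it on the right corresponds to substituting $xy_{j+1}$ for $y_{j+1}$ if $j<d$, and to appending $x$ if $j=d$. These operations preserve $\equiv$. They send words below $\mathbf n$ to words below $\mathbf n+\mathbf e_j$.

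*Step 2: for $k\ge1$ and $z\in V^{\otimes k}$, we have $z^d\otimes z^{d-1}\otimes\cdots\otimes z\in J$.* By the Cayley–Hamilton theorem, the powers $1,z,\dots,z^d$ of a $d\times d$ matrix are linearly dependent. An alternating multilinear function of them therefore vanishes. This gives the identity of algebraicity,

$$\sum_{\pi\in\mathrm{Sym}\{0,\dots,d\}}\operatorname{sgn}(\pi)\,z^{\pi(0)}y_1z^{\pi(1)}\cdots y_dz^{\pi(d)}\equiv0 .$$

One summand is $\pm\langle z^d\otimes\cdots\otimes z\rangle$. Every other summand is a combination of words below $k\cdot(d,\dots,1)$. Indeed, either $\pi(0)>0$, or $(\pi(1),\dots,\pi(d))$ is a different ordering of $d,\dots,1$. In the second case its partial sums are no larger, and one of them is smaller.

*Step 3: if $\dim V=d^2$, then $B_{(N,\dots,N)}\subseteq J$ for some $N\ge d$.* A tensor belongs to $J$ if one of its factors is $\equiv0$. So $B/J$ is a quotient of the $d$-th tensor power of the algebra of generic matrices. That tensor power embeds in the $d^d\times d^d$ matrices over a commutative ring. Thus $B/J$ is finitely generated and satisfies a polynomial identity.

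Let $S$ be a simple $B/J$-module. It is finite-dimensional, so $S=S_1\otimes\cdots\otimes S_d$ for simple $R$-modules $S_j$. We claim that $V$ acts as zero on some $S_j$.

Suppose not. By Burnside's theorem, $R$ maps onto $\operatorname{End}(S_j)$. The nonempty words span a nonzero ideal of this simple algebra, and hence span all of it. So some nonempty word has nonzero trace on $S_j$ and is not nilpotent there.

After taking powers, the words found for $j=1,\dots,d$ have a common length $k$. For each $j$, the elements of $V^{\otimes k}$ that are not nilpotent on $S_j$ therefore form a nonempty Zariski-open set. Choose $z$ in all $d$ of these sets. Then $z^d\otimes\cdots\otimes z$ acts on $S$ as a nonzero operator, contradicting Step 2. This proves the claim.

It follows that $B_{(1,\dots,1)}$ annihilates every simple $B/J$-module, so its image lies in the Jacobson radical. Choose $N\ge d$ such that the $N$-th power of the radical vanishes. Products of $N$ elements of $B_{(1,\dots,1)}$ span $B_{(N,\dots,N)}$, which is therefore contained in $J$.

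*Step 4: the same $N$ works when $\dim V=dN$.* Put $\mathbf n=(N,\dots,N)$. Evaluate $\langle f\rangle$ with generic matrices for the variables of $V$ and with all choices of matrix units for the $y_j$. This defines a $GL(V)$-equivariant map from $B_{\mathbf n}$ to a finite direct sum of copies of $\mathrm{Sym}^{dN}(V\otimes\mathbb C^{d^2})$. Its kernel is $\{f:\langle f\rangle\equiv0\}$, which is contained in $J_{\mathbf n}$. Hence $B_{\mathbf n}/J_{\mathbf n}$ is a subquotient of that direct sum.

If this subquotient were nonzero, Cauchy's formula would give it a nonzero weight space whose weight involves only the first $d^2$ variables. Such a weight space is spanned by images of tensors of words in those variables. All these images vanish by Step 3. So $B_{\mathbf n}=J_{\mathbf n}$.

Apply this to $u_1\otimes\cdots\otimes u_d$ and take the multilinear component. We obtain the required identity with complex coefficients. Comparing entries on generic matrices expresses the identity as a linear system over $\mathbb Z$ in those coefficients, so there is also a rational solution. ∎

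### B.3 Proof of Lemma 5.4

The deadlines are nondecreasing in $j$, since $\delta_1\ge\delta_0$ and the recursion is monotone. Induction on the recursion also gives the following fact.

> $(*)$ If $v$ is a nonempty prefix of $w$ and $\delta_{j-1}(v)\le|v|$, then $v$ and $w$ have the same deadlines $\delta_0,\dots,\delta_j$.

(1) If a prefix $v$ of $w$ is not funded, then $\delta_d(v)<|v|$. By $(*)$, $\delta_d(w)=\delta_d(v)<|w|$, so $w$ is not funded.

(2) Let $j=j(w)$ be the least $j\ge1$ with $|w|\le\delta_j(w)$. Define

$$\rho(w)=\omega\cdot(d-j)+(\delta_j(w)-|w|).$$

We have $\delta_{j-1}(w)\le|w|$, so appending a letter $i$ leaves $\delta_0,\dots,\delta_j$ unchanged. Hence $j(wi)\ge j$. If equality holds, the finite part of $\rho$ decreases. Otherwise the number of copies of $\omega$ decreases.

(3) Induction gives $p_j\le\delta_j(w)$ for all $j\le d$. ∎

### B.4 Proof of Lemma 5.5

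*Markers.* Let $w$ be a permutation of $1\,2\cdots n$. Put $q_d=n$. For $j=d-1,\dots,1$, let $q_j$ be the first position holding a letter that is at least $\lfloor q_{j+1}/2\rfloor$. Call this letter *marker $j$*. Since the letters are distinct positive integers,

$$q_j\le\max(1,\lfloor q_{j+1}/2\rfloor)\qquad\text{and}\qquad q_{j+1}\le2w_{q_j}+1.\tag{3}$$

Put $h(w)=q_1+\dots+q_{d-1}$.

If $q_1\le N$, then $w$ is funded, by (3) and Lemma 5.4(3). So suppose that $w$ is not funded. Then $q_1>N\ge1$, and (3) gives $q_{j+1}\ge2q_j$ for $1\le j<d$. In particular, $0\le h(w)<n$.

*One rewriting step.* Put $q_0=0$ and $k=\lfloor(q_1-1)/N\rfloor\ge1$. For each $j=1,\dots,d$, at least $q_1-1$ positions lie strictly between $q_{j-1}$ and $q_j$. These positions contain $k$ disjoint factors of length $N$. Only $k-1$ letters are smaller than $k$, so one of these factors, $u_j$, has all its letters at least $k$.

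Write

$$w=y_1u_1\cdots y_du_d\,y,$$

where $y_1$ may be empty. Marker $j$ lies in $y_{j+1}$. The sliding identity rewrites $Dx_w$ as an integer combination of words $x_{w'}$, with absolute coefficients summing to at most $M$. Each $w'$ is again a permutation of $1\,2\cdots n$.

For $1\le j<d$, the position of marker $j$ in $w'$ is

$$p_j=q_j+|u'_0u'_1\cdots u'_j|-jN\le q_j+dN.$$

Put $p_0=1$ and $p_d=n$.

*Terms of type (A) are funded.* Here $w'_1\ge k$. Since $q_1\le(k+1)N$,

$$p_1\le(k+1+d)N\le ck\le c\,w'_1.$$

For $1\le j<d$, equation (3) gives

$$p_{j+1}\le2w_{q_j}+1+dN\le c\,w_{q_j}=c\,w'_{p_j}.$$

So Lemma 5.4(3) applies.

*Terms of type (B) have smaller $h$.* Here $p_j\le q_j$ for $1\le j<d$, with at least one strict inequality. Let $q'_j$ be the positions defined from $w'$ as the $q_j$ were from $w$. We show $q'_j\le p_j$ by downward induction, starting from $q'_d=p_d=n$.

If $q'_{j+1}\le p_{j+1}\le q_{j+1}$, then the old marker $j$ is at least $\lfloor q'_{j+1}/2\rfloor$. It stands at position $p_j$ of $w'$, so $q'_j\le p_j$. Summing over $j$ gives $h(w')<h(w)$.

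*Iteration.* Start with $x_1\cdots x_n$. In each round, multiply by $D$ and rewrite every word that is not funded. The sum of the absolute coefficients grows by a factor of at most $M$ per round. After $e$ rounds, any remaining word that is not funded has $0\le h<n-e$, so none remains after $n$ rounds. Let $\gamma$ record the resulting coefficients. The procedure uses one fixed finite identity, so $\gamma$ is computable. ∎

### B.5 Proof of Theorem 5.1

*Multiplicities.* Lemma 5.5 gives $|\gamma(w)|\le\beta(w)/2$, so $\beta/2\le\kappa_0\le3\beta/2$. Lemma 5.4(1) gives $\beta(wi)\le2M\beta(w)$. Together with $D\le M$, these inequalities show for $b\in\{0,1\}$ that

$$\kappa_b(\varepsilon)=1,\qquad 0\le\kappa_b(wi)\le6M\,\kappa_b(w)\le2^r\kappa_b(w).\tag{4}$$

Both $\kappa_b$ are computable, so $C_d$ is a program. Note also that $\kappa_0(w)>0$ only if $w$ is funded.

*Claim (3).* Let $E$ be the sum of $x_\pi$ over the even permutations $\pi$ of $1,\dots,2d$. Put $Z_i=x_iE^r$ and $Z_w=Z_{w_1}\cdots Z_{w_{|w|}}$. By the Amitsur–Levitzki theorem, the sum of $x_v$ over the blocks $v$ of type $(i,k)$ is $\equiv Z_i$, for every $k$.

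Let $I^b_n$ be the sum of $x_v$ over all $v\in\mathbb N^{\ell n}$ after which the run from $\sigma_b$ enters iteration $n+1$ of the outer loop. Such a $v$ consists of blocks, say of types $(i_1,k_1),\dots,(i_n,k_n)$. At that point $w=i_1\cdots i_n$, and $m$ has the digits $k_1,\dots,k_n$ in base $2^r$.

By (4), $m<\kappa_b(w'i)$ implies $\lfloor m/2^r\rfloor<\kappa_b(w')$. So the last test of the guard implies all earlier ones. Moreover, $\kappa_b(w)\le2^{rn}$. Exactly $\kappa_b(w)$ digit sequences therefore survive with a given $w$, and

$$I_n^b\equiv\sum_{|w|=n}\kappa_b(w)Z_w.$$

For $n\ge1$, substituting $Z_i$ for $x_i$ in Lemma 5.5 yields

$$I^0_n-I^1_n\equiv\sum_{|w|=n}\gamma(w)Z_w-D^nZ_1\cdots Z_n\equiv0.$$

Also $I^0_0=I^1_0=1$. The sum of $x_v$ over the final nodes of $T(C_d,\sigma_b)$ is

$$\sum_{n\ge1}\Big(I^b_{n-1}\cdot\big(\textstyle\sum_{i\ge0}x_i\big)^{\ell}-I^b_n\Big).$$

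These series are therefore $\equiv$ for $b=0$ and $b=1$. Every terminating run ends in the all-zero state, so Lemma B.1 and (1) prove the claim.

*Claim (2).* From $\sigma_1$, draw blocks of types $(1,0),(2,0),(3,0),\dots$. After $n$ iterations we have $m=0<D^n\le\kappa_1(1\,2\cdots n)$, so the loop never exits.

*Claim (1).* The tree $T(C_d,\sigma_0)$ has no dead nodes. For a node other than the root, let $w$ list the first draws of the iterations in which a number has been drawn so far. Let $e\in\{0,\dots,\ell-1\}$ be the number of draws remaining in the last of these iterations. Assign to the node the ordinal

$$\begin{cases}\ell\cdot(\rho(w)+1)+e&\text{if }w\text{ is a funded word of positive integers},\\ e&\text{otherwise.}\end{cases}$$

Since $\ell\cdot(\omega\cdot a+n)=\omega\cdot a+\ell n$, all these ordinals are below $\omega\cdot d$.

They strictly decrease along edges. Within an iteration, $w$ is fixed and $e$ decreases. A further iteration starts only from a node with $e=0$ and funded $w$. That node has value $\ell\cdot\rho(w)+\ell$. By Lemma 5.4(2), its children have values at most $\ell\cdot\rho(w)+(\ell-1)$.

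Thus every child of the root has rank below $\omega\cdot d$, and $\operatorname{rank}(C_d,\sigma_0)\le\omega\cdot d$. If the inequality were strict, the test $(\lambda_d,F_\Sigma)$ of Theorem 4.1 would accept $(C_d,\sigma_0)$. By Claim (3) it would also accept $(C_d,\sigma_1)$, contradicting Claim (2). ∎

## C Proofs of Section 6

### C.1 Proof of Proposition 6.1

Consider the program that draws $2d$ numbers and diverges if $b=1$ and the draws form an odd permutation of $1,\dots,2d$. In all other cases it resets every variable and terminates. Its rank is $2d$ for $b=0$ and $\infty$ for $b=1$.

The two sums in (1) differ only by the total weight of the odd permutations. By the Amitsur–Levitzki theorem and Lemma B.1, this equals the total weight of the even permutations, which occurs in both sums. Idempotence makes the two sums equal, so no test reaches $2d+1$.

For the second statement, let $K$ be the semiring of Boolean power series in commuting variables $\xi_{i,e}$, where $i\in\mathbb N$ and $1\le e<2d$. Put $\lambda(i)_{jj}=\xi_{i,2j-1}$ and, for $j<d$, $\lambda(i)_{j,j+1}=\xi_{i,2j}$. All other entries are zero.

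Along any path through a product of these matrices, the second indices of the variables are nondecreasing. Hence, for $|v|<2d$, the monomial $\prod_{e\le|v|}\xi_{v_e,e}$ occurs in the first row of $\lambda(v')$ iff $v'=v$. The strongest post thus determines the final nodes of length less than $2d$.

Accept iff every sequence of length $2d-1$ has one of these nodes as a prefix. This holds exactly when the rank is below $2d$. ∎

### C.2 Proof of Proposition 6.2

Put $\lambda(i)=\{\mathtt a^i\mathtt b\}$. Distinct sequences of draws receive distinct words, so the strongest post determines the set of final nodes. Accept iff every infinite sequence of natural numbers has a final node as a prefix. This holds exactly when every run terminates. ∎
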